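# A Short Proof of a Corrected Convergence Theorem for the Combination of G-Variational Inequalities and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kheawborisut and Kangtunyakarn stated a strong convergence theorem for an iteration that averages a $G$-contraction $f$, a projected step for two $G$-inverse strongly monotone operators, and a $G$-nonexpansive mapping, with weights $\alpha_n,\beta_n,\gamma_n$. Their graph is symmetric and transitive, and its vertex set is closed, convex and has Property G. We show that such a graph is complete. We then prove convergence without weak compactness or demiclosedness, assuming that the solution set $\Gamma$ is nonempty, the step size lies in the usual range, $\sum\alpha_n=\infty$, and $\alpha_n/(\beta_n\gamma_n)\to0$. The last condition is weaker than the lower bound on $\beta_n\gamma_n$ used tacitly in the original proof. The limit is the point $z=P_\Gamma f(z)$ reached at the end of that proof. Examples show that the printed statement, which omits the lower bound and names a different limit, is false on both counts.

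**Keywords:** $G$-variational inequality; viscosity iteration; Property G; strong convergence

**MSC:** 47H09; 47H10; 47J25

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. We write $P_C$ for the metric projection onto $C$ and $F(T)$ for the fixed point set of a mapping $T$. Let $G$ be a directed graph with vertex set $C$ and edge set $E(G)\subset C\times C$. We call $G$ symmetric or transitive when the relation $E(G)$ is so.

A mapping $T:C\to C$ is *$G$-nonexpansive* if it sends edges to edges and $\|Tx-Ty\|\le\|x-y\|$ on every edge $(x,y)$. A *$G$-contraction* is defined in the same way, with a factor $\rho\in(0,1)$ on the right. An operator $A:C\to H$ is *$\alpha$-GISM* ($G$-inverse strongly monotone with constant $\alpha>0$) if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2\qquad\text{for all }(x,y)\in E(G).$$
The set $G\text{-}VI(C,A)$ consists of the points $x\in C$ such that $\langle Ax,y-x\rangle\ge0$ whenever $(x,y)\in E(G)$. When $E(G)=C\times C$, it is the classical solution set $VI(C,A)$.

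Anchored iterations go back to Halpern [1] and Wittmann [2]. Moudafi [3] and Xu [4] replaced the anchor by a contraction. In 2008, Jachymski [5] introduced $G$-contractions. Tiammee, Kaewkhao and Suantai [6] studied Halpern's iteration for $G$-nonexpansive mappings, and Kangtunyakarn [7] extended it to $G$-variational inequalities.

In 2025, Kheawborisut and Kangtunyakarn [8] considered the iteration
$$x_{n+1}=\alpha_nf(x_n)+\beta_nSx_n+\gamma_nTx_n,\qquad S=P_C(I-\lambda D),\qquad D=aA+(1-a)B,\tag{1}$$
where $x_0\in C$ and $\alpha_n,\beta_n,\gamma_n\ge0$ have sum $1$. Their hypotheses include the following.

- **(H1)** $G$ is symmetric and transitive, and $C$ has Property G (see Section 2).
- **(H2)** $T$ is $G$-nonexpansive, $f$ is a $G$-contraction with coefficient $\rho$, $A$ is $\alpha$-GISM and $B$ is $\beta$-GISM. Also $0<a<1$ and $0<\lambda<2\eta$, where $\eta=\min\{\alpha,\beta\}$.
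- **(H3)** $\Gamma=F(T)\cap G\text{-}VI(C,A)\cap G\text{-}VI(C,B)$ is nonempty.

They also assume that $E(G)$ is convex, that $D$ has a zero, and that certain pairs of points are edges. We need none of these further assumptions. Their conditions on the weights are

- **(i)** $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- **(ii)** $\sum|\alpha_{n+1}-\alpha_n|<\infty$ and $\sum|\beta_{n+1}-\beta_n|<\infty$.

As printed, Theorem 1 of [8] is false, and it needs two corrections. First, it names the limit $P_\Gamma f(x_0)$, whereas Steps 4 and 5 of its proof concern the point $z=P_\Gamma f(z)$. The latter is correct. Second, Equation (35) of [8] is obtained by cancelling a factor $\beta_n\gamma_n$, which uses the unstated assumption $\liminf\beta_n\gamma_n>0$. Examples 1 and 2 below show that both defects affect the conclusion.

In this paper, we prove the corrected theorem in a stronger form. We replace both (ii) and the unstated assumption by

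- **(iii)** $\beta_n\gamma_n>0$ for all large $n$, and $\alpha_n/(\beta_n\gamma_n)\to0$.

Corollary 1 then records what remains true under the printed conditions (i) and (ii).

Without graphs, closely related results are known. Chidume and Chidume [9] and Suzuki [10] showed that (i) suffices for Halpern's iteration of an averaged mapping. Cianciaruso et al. [11] treated convex combinations of two averaged-type mappings by the two-case method of Maingé [12]. Aoyama and Kohsaka [13] gave a general viscosity theorem for sequences of quasinonexpansive mappings.

The closest and shortest argument known to us is that of Sulaver [14], for an equilibrium iteration. That paper has ratio conditions like (iii), scalar examples like our Example 2, and an energy inequality of the form (8). To pass from that inequality to convergence, it uses convexity of fixed point sets, demiclosedness, weak compactness, and a lemma on subsequences proved by contradiction. Here Lemma 2 and the maximization of a quadratic replace all four.

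The other simplification is Lemma 1, which removes the graph altogether. We know of no earlier statement of it. After that lemma, the proof uses neither weak convergence nor subsequences. Its only outside tools are Banach's contraction principle and the characterization of $P_C$.

## 2. Preliminaries

For $x\in H$ and $p\in C$, we have
$$p=P_Cx\iff\langle x-p,y-p\rangle\le0\quad\text{for all }y\in C.\tag{2}$$

**Definition 1** ([6,8])**.** The set $C$ has *Property G* if, whenever a sequence $\{y_n\}\subset C$ converges weakly to $x\in C$, we have $(y_n,x)\in E(G)$ for infinitely many $n$.

Our first lemma determines the graph.

**Lemma 1.** *If (H1) holds, then $E(G)=C\times C$.*

**Proof.** Each $x\in C$ has a neighborhood in $C$ all of whose points $y$ satisfy $(y,x)\in E(G)$. Otherwise there would be points $y_n\to x$ with $(y_n,x)\notin E(G)$ for every $n$, contrary to Property G. In particular, $(x,x)\in E(G)$. Thus $E(G)$ is an equivalence relation whose classes are open in $C$. Since a convex set is connected, there is only one class. $\square$

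Under (H1), therefore, the inequalities in (H2) hold for all pairs of points of $C$, and $G\text{-}VI=VI$.

The next lemma extends the projection inequality from fixed points to arbitrary points, at a cost proportional to the residual. The points $y_k$ in its proof are those of Browder [15], and the Cauchy argument is essentially Halpern's [1]. Testing iterates against such points is a device used by Shioji and Takahashi [16]. Kohlenbach [17] showed earlier that weak compactness can be removed from the proofs of Browder's and Wittmann's theorems.

**Lemma 2.** *Let $W:C\to C$ be nonexpansive with $F(W)\neq\emptyset$. Every $u\in C$ has a unique nearest point $z=P_{F(W)}u$ in $F(W)$, and $P_{F(W)}$ is nonexpansive on $C$. Moreover, for each $\varepsilon>0$ and each nonempty bounded set $X\subset C$, there is $K\ge0$ such that*
$$\langle u-z,x-z\rangle\le\varepsilon+K\|x-Wx\|\qquad\text{for all }x\in X.\tag{3}$$

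**Proof.** For $k\ge1$, let $y_k\in C$ be the fixed point of the contraction $y\mapsto(u+kWy)/(k+1)$. Then $u-y_k=k(y_k-Wy_k)$. Since $W$ is nonexpansive, $I-W$ is monotone, and so
$$\langle u-y_k,x-y_k\rangle\le k\langle x-Wx,x-y_k\rangle\qquad\text{for all }x\in C.\tag{4}$$

The left side of (4) is nonpositive for $x\in F(W)$. It is also nonpositive for $x=y_l$ with $l>k$: the right side is then $\frac kl\langle u-y_l,y_l-y_k\rangle$, which is at most $k/l$ times the left side. For both kinds of $x$, expanding the square gives
$$\|u-y_k\|^2+\|x-y_k\|^2\le\|u-x\|^2 .$$
Hence $\|u-y_k\|^2$ is bounded and nondecreasing, and $\{y_k\}$ is Cauchy. Its limit $z$ lies in $F(W)$, because $y_k-Wy_k=(u-y_k)/k\to0$.

The left side of (4) converges to $\langle u-z,x-z\rangle$ uniformly on $X$. Fix $k$ for which the difference is at most $\varepsilon$. Then (3) holds with $K=k\sup_{x\in X}\|x-y_k\|$.

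Finally, (3) gives $\langle u-z,p-z\rangle\le0$ for every $p\in F(W)$, so $z$ is the unique nearest point. If $z'$ corresponds to $u'$, adding two such inequalities gives $\|z-z'\|^2\le\langle u-u',z-z'\rangle$. Thus $\|z-z'\|\le\|u-u'\|$. $\square$

The last lemma expresses $\Gamma$ as a fixed point set. Part (a) is the standard averagedness of a projected step [18], and part (b) is due to Kangtunyakarn [19]. We include the proofs.

**Lemma 3.** *Assume (H1)–(H3), and put $c=1-\lambda/(2\eta)\in(0,1)$. Then:*

*(a) $\|Sx-Sy\|^2\le\|x-y\|^2-c\|(x-Sx)-(y-Sy)\|^2$ for all $x,y\in C$;*

*(b) $F(S)=VI(C,A)\cap VI(C,B)$;*

*(c) $W=(S+T)/2$ is nonexpansive and $F(W)=\Gamma$.*

**Proof.** (a) Put $d=Dx-Dy$ and $e=(x-y)-(Sx-Sy)$. Lemma 1 and convexity of $\|\cdot\|^2$ give $\langle d,x-y\rangle\ge\eta\|d\|^2$. Adding the inequalities (2) for $Sx$ and $Sy$ gives $\langle e-\lambda d,Sx-Sy\rangle\ge0$. Therefore
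$$\langle e,Sx-Sy\rangle\ge\lambda\langle d,x-y-e\rangle\ge\lambda\big(\eta\|d\|^2-\|d\|\|e\|\big)\ge-\frac{\lambda}{4\eta}\|e\|^2 .$$
Substitute this into $\|x-y\|^2=\|Sx-Sy\|^2+2\langle e,Sx-Sy\rangle+\|e\|^2$.

(b) By (2), $F(S)=VI(C,D)$, and this set contains $VI(C,A)\cap VI(C,B)$. Conversely, let $q\in VI(C,D)$ and fix $p\in\Gamma$. Then
$$0\ge\langle Dq,q-p\rangle\ge a\big(\eta\|Aq-Ap\|^2+\langle Ap,q-p\rangle\big)+(1-a)\big(\eta\|Bq-Bp\|^2+\langle Bp,q-p\rangle\big).$$
The four terms on the right are nonnegative, so all vanish. Hence $\langle Aq,y-q\rangle=\langle Ap,y-p\rangle\ge0$ for every $y\in C$, and likewise for $B$.

(c) By (a), $W$ is nonexpansive. By (b), $\Gamma=F(S)\cap F(T)\subset F(W)$. If $Wx=x$ and $p\in\Gamma$, then
$$\|x-p\|^2\le\tfrac12\|Sx-p\|^2+\tfrac12\|Tx-p\|^2\le\|x-p\|^2-\tfrac c2\|x-Sx\|^2 .$$
Thus $Sx=x$, and $Tx=2Wx-Sx=x$. $\square$

## 3. Main Result

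We now prove the corrected form of [8, Theorem 1].

**Theorem 1.** *Assume (H1)–(H3), (i) and (iii). For every $x_0\in C$, the sequence (1) converges strongly to the unique point $z$ satisfying $z=P_\Gamma f(z)$. In particular, this holds under (H1)–(H3), (i) and $\liminf\beta_n\gamma_n>0$.*

*The domination relations stated in [8] also hold: the pairs $(x_n,z)$, $(x_n,P_\Gamma f(x_0))$, $(x_n,x_0)$ and $(x_0,Sx_n)$ are edges for every $n$.*

**Proof.** By Lemmas 2 and 3(c), $P_\Gamma f$ is a contraction of $C$, so it has a unique fixed point $z\in\Gamma$. The assertions about edges follow from Lemma 1. Put
$$v=f(z)-z,\qquad\kappa=1-\rho,\qquad s_n=\|x_n-z\|^2,\qquad r_n=\|x_n-Sx_n\|+\|Sx_n-Tx_n\|.$$

**Step 1.** We estimate one step of the iteration. Write $x_{n+1}-z=h_n+\alpha_nv$, where
$$h_n=\alpha_n\big(f(x_n)-f(z)\big)+\beta_n(Sx_n-z)+\gamma_n(Tx_n-z).\tag{5}$$
Since $\|h_n\|\le(1-\kappa\alpha_n)\|x_n-z\|$, induction gives
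$$\|x_n-z\|\le\max\{\|x_0-z\|,\|v\|/\kappa\}.\tag{6}$$

Every convex combination in $H$ satisfies
$$\Big\|\sum_i t_i\xi_i\Big\|^2=\sum_i t_i\|\xi_i\|^2-\sum_{i<j}t_it_j\|\xi_i-\xi_j\|^2 .$$
Applying this to (5), and using Lemma 3(a) with $y=z$, we obtain
$$\begin{aligned}\|h_n\|^2&\le(1-\kappa\alpha_n)s_n-c\beta_n\|x_n-Sx_n\|^2-\beta_n\gamma_n\|Sx_n-Tx_n\|^2\\&\le(1-\kappa\alpha_n)s_n-\tfrac c2\beta_n\gamma_nr_n^2 .\end{aligned}\tag{7}$$
Also $\|h_n\|^2=\|x_{n+1}-z-\alpha_nv\|^2\ge s_{n+1}-2\alpha_n\langle v,x_{n+1}-z\rangle$. Hence
$$s_{n+1}\le(1-\kappa\alpha_n)s_n+2\alpha_n\langle v,x_{n+1}-z\rangle-\tfrac c2\beta_n\gamma_nr_n^2 .\tag{8}$$

**Step 2.** We absorb the inner product into the last term of (8). Both $\|x_n-Sx_n\|$ and $\|x_n-Tx_n\|$ are at most $r_n$. With $W=(S+T)/2$, it follows that
$$\|x_n-Wx_n\|\le r_n,\qquad\|x_{n+1}-x_n\|\le r_n+\alpha_n\|f(x_n)-x_n\|.$$
The term $\alpha_n\|f(x_n)-x_n\|$ tends to $0$ by (i) and (6).

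Fix $\varepsilon>0$ and apply (3) with $u=f(z)$ and $X=\{x_n:n\ge0\}$. With $L=K+\|v\|$, we get
$$\langle v,x_{n+1}-z\rangle\le\langle v,x_n-z\rangle+\|v\|\|x_{n+1}-x_n\|\le2\varepsilon+Lr_n$$
for all large $n$. Maximizing a quadratic in $r_n$ and using (iii), we also have
$$2L\alpha_nr_n-\tfrac c2\beta_n\gamma_nr_n^2\le\frac{2L^2\alpha_n^2}{c\beta_n\gamma_n}\le\varepsilon\alpha_n$$
for all large $n$. Thus (8) gives, from some index $N$ on,
$$s_{n+1}\le(1-\kappa\alpha_n)s_n+5\varepsilon\alpha_n.\tag{9}$$
Subtracting $5\varepsilon/\kappa$ and iterating yields
$$s_{n+1}-\frac{5\varepsilon}\kappa\le\Big(s_N-\frac{5\varepsilon}\kappa\Big)\prod_{j=N}^n(1-\kappa\alpha_j).$$
The product tends to $0$ because $\sum\alpha_n=\infty$. Hence $\limsup s_n\le5\varepsilon/\kappa$. Since $\varepsilon$ was arbitrary, $x_n\to z$. $\square$

We next return to the printed conditions. Under (ii), the sequence $\{\beta_n\}$ converges. The argument of [8] applies when its limit lies in $(0,1)$. For completeness we also treat the endpoints, using the difference estimate familiar from [2,4].

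**Corollary 1.** *Assume (H1)–(H3), (i) and (ii), and let $b=\lim\beta_n$. The conclusions of Theorem 1 hold in each of the following cases:*

1. *$0<b<1$;*
2. *$b=0$ and $F(T)=\Gamma$;*
3. *$b=1$ and $F(S)=\Gamma$.*

**Proof.** In the first case $\beta_n\gamma_n\to b(1-b)>0$, so Theorem 1 applies.

In the other cases put $U=T$ or $U=S$, respectively. Estimates (6) and (8) did not use (iii), and (6) gives $x_{n+1}-Ux_n\to0$. The mapping $\alpha_nf+\beta_nS+\gamma_nT$ is $(1-\kappa\alpha_n)$-Lipschitz. By (6), there is therefore a constant $M$ such that
$$\|x_{n+1}-x_n\|\le(1-\kappa\alpha_n)\|x_n-x_{n-1}\|+\delta_n,\qquad\delta_n=M\big(|\alpha_n-\alpha_{n-1}|+|\beta_n-\beta_{n-1}|\big).$$
Iterating from any index $m\ge1$ gives $\limsup\|x_{n+1}-x_n\|\le\sum_{n\ge m}\delta_n$. By (ii), $x_{n+1}-x_n\to0$, and so $x_n-Ux_n\to0$.

Lemma 2, applied to $U$, now gives $\limsup\langle v,x_n-z\rangle\le0$. Hence (8) again implies (9) for every $\varepsilon>0$ and all large $n$, and $x_n\to z$. $\square$

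**Remark 1.** The equalities required at the endpoints cannot be weakened if the conclusion is to hold for all admissible $f$, $x_0$ and weights. If $q\in F(T)\setminus\Gamma$, then $f\equiv q$, $x_0=q$, $\alpha_n=1/(n+1)$ and $\beta_n=0$ give $x_n=q$ for all $n$. If $q\in F(S)\setminus\Gamma$, take $\gamma_n=0$ instead.

**Remark 2.** The incomplete graphs in the numerical examples of [8] do not conflict with Lemma 1. In Examples 4 and 5 there, some vertices have no loop, so Property G fails for a constant sequence. The graph in Example 6 there is not transitive.

## 4. Application

As in [8], the main result applies to minimization. Let $g:C\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. A point $x\in C$ is a *$G$-minimizer* of $g$ if $g(x)\le g(y)$ whenever $(x,y)\in E(G)$. For $\mu>0$, put
$$Jx=\operatorname*{argmin}_{y\in C}\Big\{g(y)+\frac1{2\mu}\|y-x\|^2\Big\}.$$
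We use the standard facts that $J$ is well defined, $I-J$ is $1$-inverse strongly monotone, and $F(J)$ is the set of minimizers of $g$ [18, Chapter 12].

**Theorem 2.** *Assume (H1), (i) and (iii). Let $T$ and $f$ be as in (H2), and let $0<\lambda<2$. Suppose that the set $\Gamma$ of $G$-minimizers of $g$ fixed by $T$ is nonempty. Then, for every $x_0\in C$, the sequence*
$$x_{n+1}=\alpha_nf(x_n)+\beta_nP_C\big(I-\lambda(I-J)\big)x_n+\gamma_nTx_n$$
*converges strongly to the unique point $z=P_\Gamma f(z)$.*

**Proof.** By Lemma 1, the $G$-minimizers are the ordinary minimizers. Testing the variational inequality at $y=Jx$ shows that $VI(C,I-J)=F(J)$. Apply Theorem 1 with $A=B=I-J$. $\square$

We close with the two counterexamples. In both, $C=H=\mathbb R$, the graph is complete, $a=1/2$ and $\alpha=\beta=\lambda=1$. Every printed hypothesis of [8, Theorem 1] holds.

**Example 1** (the limit)**.** Let $T=I$, $A=B=0$, $f(x)=x/2$ and $x_0=1$. Take $\alpha_n=1/(n+2)$ and $\beta_n=\gamma_n=(1-\alpha_n)/2$. Then $\Gamma=\mathbb R$ and $x_{n+1}=(1-\alpha_n/2)x_n$. Thus $x_n\to0$, whereas $P_\Gamma f(x_0)=1/2$.

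**Example 2** (the weights)**.** Let $T=A=B=I$ and $f\equiv1$, so that $S=0$ and $\Gamma=\{0\}$. For any $m>0$, take
$$\alpha_n=\frac1{n+m+2},\qquad\beta_n=m\alpha_n,\qquad\gamma_n=1-(m+1)\alpha_n,\qquad x_0=\frac1{m+1}.$$
Then $x_{n+1}=\alpha_n+\gamma_nx_n$, so $x_n=1/(m+1)$ for all $n$. The sequence does not approach $\Gamma$. Here $\alpha_n/(\beta_n\gamma_n)\to1/m$, so the limit $0$ in (iii) cannot be replaced by any positive number, even when (ii) holds.

## 5. Conclusions

Symmetry, transitivity and Property G force a graph on a convex set to be complete. Under (H1)–(H3), (i) and (iii), convergence of (1) to $z=P_\Gamma f(z)$ then follows by inserting the projection estimate (3) into the one-step inequality (8). This proves the theorem of [8], with its two necessary corrections, for every starting point. Convexity of the edge set, the additional edge conditions, the existence of a zero of $aA+(1-a)B$, and bounded variation of the weights are not needed.

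## References

1. Halpern, B. Fixed points of nonexpanding maps. *Bull. Am. Math. Soc.* **1967**, *73*, 957–961.
2. Wittmann, R. Approximation of fixed points of nonexpansive mappings. *Arch. Math.* **1992**, *58*, 486–491.
3. Moudafi, A. Viscosity approximation methods for fixed-points problems. *J. Math. Anal. Appl.* **2000**, *241*, 46–55.
4. Xu, H.K. Viscosity approximation methods for nonexpansive mappings. *J. Math. Anal. Appl.* **2004**, *298*, 279–291.
5. Jachymski, J. The contraction principle for mappings on a metric space with a graph. *Proc. Am. Math. Soc.* **2008**, *136*, 1359–1373.
6. Tiammee, J.; Kaewkhao, A.; Suantai, S. On Browder's convergence theorem and Halpern iteration process for G-nonexpansive mappings in Hilbert spaces endowed with graphs. *Fixed Point Theory Appl.* **2015**, *2015*, 187.
7. Kangtunyakarn, A. The variational inequality problem in Hilbert space endowed with graphs. *J. Fixed Point Theory Appl.* **2020**, *22*, 4.
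8. Kheawborisut, A.; Kangtunyakarn, A. An approximation algorithm for the combination of G-variational inequalities and fixed point problems. *Mathematics* **2025**, *13*, 122.
9. Chidume, C.E.; Chidume, C.O. Iterative approximation of fixed points of nonexpansive mappings. *J. Math. Anal. Appl.* **2006**, *318*, 288–295.
10. Suzuki, T. A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings. *Proc. Am. Math. Soc.* **2007**, *135*, 99–106.
11. Cianciaruso, F.; Marino, G.; Rugiano, A.; Scardamaglia, B. On strong convergence of Halpern's method using averaged type mappings. arXiv:1405.0856.
12. Maingé, P.-E. Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. *Set-Valued Anal.* **2008**, *16*, 899–912.
13. Aoyama, K.; Kohsaka, F. Viscosity approximation process for a sequence of quasinonexpansive mappings. *Fixed Point Theory Appl.* **2014**, *2014*, 17.
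14. Sulaver, E. Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations. arXiv:2612.09454.
15. Browder, F.E. Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. *Arch. Ration. Mech. Anal.* **1967**, *24*, 82–90.
16. Shioji, N.; Takahashi, W. Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces. *Proc. Am. Math. Soc.* **1997**, *125*, 3641–3645.
17. Kohlenbach, U. On quantitative versions of theorems due to F.E. Browder and R. Wittmann. *Adv. Math.* **2011**, *226*, 2764–2795.
18. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer: Cham, Switzerland, 2017.
19. Kangtunyakarn, A. A new iterative scheme for fixed point problems of infinite family of $\kappa_i$-pseudo contractive mappings, equilibrium problem, variational inequality problems. *J. Glob. Optim.* **2013**, *56*, 1543–1562.
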